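# Exact Growth Rates of Spatial Branch-and-Cut Trees for Nonconvex QCQP with Bounded Complex Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a spatial branch-and-cut tree must grow, as the tolerance $\epsilon$ tends to zero, for quadratically constrained quadratic programs with bounded complex variables. The node relaxation is that of Chen, Atamtürk and Oren: a semidefinite program strengthened by the convex hull of every $2\times2$ block. With $n$ variables, the smallest tree has worst-case size $\Theta(\epsilon^{-(n-3/2)})$. Bisection attains this rate. It cannot be improved by another branching rule, or by stronger cuts derived from the variable bounds. For bound-constrained problems on a radial network, the worst-case size is $\Theta(\epsilon^{-(n-\gamma_2)/2})$, where $\gamma_2$ is the 2-domination number of the network. On a meshed network, the corresponding exponent is within a factor of four of the matching number.

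## 1. Introduction

Quadratic programs in complex variables with bounded magnitudes and phase differences arise in alternating current power flow and in signal processing. For a connected graph $G=(V,E)$ with $V=\{1,\dots,n\}$ and $n\ge2$, we study

$$
\begin{aligned}
z^*:=\min\ & g_0(x)\\
\textbf{(CQCQP)}\qquad \text{s.t. }& g_k(x)\le0, && k=1,\dots,m,\\
&\ell_i^2\le |x_i|^2\le u_i^2, && i\in V,\\
&\tan\alpha_{ij}\,\mathrm{Re}(x_i\bar x_j)\le \mathrm{Im}(x_i\bar x_j)\le\tan\beta_{ij}\,\mathrm{Re}(x_i\bar x_j), && ij\in E.
\end{aligned}
$$

Here $x\in\mathbb C^n$, and $g_k(x)=x^*Q_kx+b_k$ with $Q_k$ Hermitian and $b_k$ real. The bounds satisfy $0<\ell_i<u_i$ and $-\pi/2<\alpha_{ij}<\beta_{ij}<\pi/2$. We call an instance a *network instance* if $m=0$ and the off-diagonal entries of $Q_0$ vanish outside $E$. Instances of this kind result from dualizing the power balance equations of a power flow problem. The network is *radial* if $G$ is a tree.

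Chen, Atamtürk and Oren [2] describe the convex hull of a bounded $2\times2$ block of $xx^*$. They use it in a spatial branch-and-cut (SBC) method that branches on the bounds of matrix entries. Coffrin et al. [3] derive such inequalities under the name of lifted nonlinear cuts, and Xu et al. [15] extend the hull to other sets of angles. The method is evaluated in [2] by experiment. We ask how many nodes it needs for accuracy $\epsilon$ when every branching decision is the best possible, and how this number depends on the network.

The closest earlier work is on the cluster problem. Du and Kearfott [6], Wechsung et al. [13] and Kannan and Barton [8] estimate the number of boxes around a minimizer from the convergence order of a relaxation. For complex variables, Lu et al. [9] bound the iterations of a branch-and-bound method by the size of a full grid in moduli and arguments. For CQCQP, a full grid gives $O(\epsilon^{-(n-1/2)})$ nodes. We know of no earlier work that determines the correct exponent.

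We give three results.

- First, the worst-case exponent for CQCQP is exactly $n-3/2$ (Propositions 4 and 5). The saving of a factor $1/\epsilon$ over the grid rests on a property of Hermitian quadrics that real quadrics lack.
- Second, the worst-case exponent for network instances on a tree is exactly $(n-\gamma_2)/2$, for every choice of bounds (Proposition 7). The lower bound applies to the full semidefinite relaxation with cuts on all pairs. The upper bound needs only second-order cone constraints and cuts on the lines.
- Third, on any network the worst-case exponent for network instances is of the order of the matching number (Corollary 9).

For the lower bounds we construct many points, no two of which can share a leaf. Arguments of this type are familiar in integer programming; see Dey et al. [5] and the midpoint lemma of Lubin et al. [10].

Section 2 defines the search tree and proves the three results. Section 3 concludes.

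## 2. The Size of the Search Tree

Write $x_i=r_ie^{\imath\theta_i}$ with $\theta_1=0$, and identify $x$ with $(r,\theta)$. The root of the search tree is the polytope

$$\Omega:=\{(r,\theta):\ \ell\le r\le u,\ \ \alpha_{ij}\le\theta_i-\theta_j\le\beta_{ij}\ \ (ij\in E)\}\subset\mathbb R^{2n-1}.$$

We assume that CQCQP is feasible and that $\Omega$ has nonempty interior. We also assume that every $x$ satisfying the bounds lies in $\Omega$ up to a common phase. This excludes winding around a cycle, and is automatic if $G$ is chordal.

A node $P\subseteq\Omega$ may be split into two closed children at any value of a magnitude $r_i$ or of a difference $\theta_i-\theta_j$. The pair $ij$ need not be an edge. Thus every node is the product of a box of magnitudes and a polytope of phases. Let

$$\mathcal H_{ij}(P):=\mathrm{conv}\{(|x_i|^2,|x_j|^2,x_i\bar x_j):x\in P\}.$$

This is the hull described in [2, Proposition 3] and [15], taken with the tightest bounds that $P$ implies. With $g_k[X]:=\langle Q_k,X\rangle+b_k$, the node relaxation is

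$$
\begin{aligned}
\mathrm{lb}(P):=\min\ & g_0[X]\\
\textbf{(CVI)}\qquad\text{s.t. }& g_k[X]\le0, && k=1,\dots,m,\\
&(X_{ii},X_{jj},X_{ij})\in\mathcal H_{ij}(P), && i\ne j,\\
&X\succeq0.
\end{aligned}
$$

A point is *$\epsilon$-feasible* if it violates each constraint of CQCQP by at most $\epsilon$. Let $z_\epsilon\le z^*$ be the least objective value of such a point. A *certificate* is a tree in which every leaf satisfies

$$\mathrm{lb}(P)\ge z_\epsilon-\epsilon .$$

Any run of SBC that stops with an $\epsilon$-feasible incumbent and a gap of at most $\epsilon$ has built a certificate. Let $N(\epsilon)$ be the least number of leaves in a certificate.

All asymptotic statements concern a fixed instance as $\epsilon\to0$. The letters $c,C$ denote positive constants that depend on the instance and may change between occurrences.

**Remark 1.** Our lower bounds use only the form of the leaves and the fact that they cover the feasible set. They therefore hold under any bound tightening that removes no feasible point, including both procedures of [2].

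We first prove the upper bound for general constraints, then the matching lower bound, and then turn to networks.

### 2.1. An Upper Bound for General Constraints

Fix a spanning tree of $G$. The $n$ magnitudes and the $n-1$ phase differences along this tree are coordinates on $\Omega$. A node has *width $h$* if each of these coordinates varies by at most $h$ on it.

**Lemma 1.** *Let $X$ be feasible for CVI at a node $P$ of width $h$, and let $x_i:=X_{i1}/\sqrt{X_{11}}$. Then $\|X-xx^*\|\le Ch^2$, and $\|x-y\|\le Ch$ for every $y\in P$.*

*Proof.* Write $X_{ij}=v_j^*v_i$ and fix $y\in P$. For $ij\in E$, the quantity $\|v_i/y_i-v_j/y_j\|^2$ is linear in $(X_{ii},X_{jj},X_{ij})$. It is therefore an average of values $|y'_i/y_i-y'_j/y_j|^2$ with $y'\in P$, and each of these is at most $Ch^2$. The triangle inequality along paths gives

$$\|v_i-(y_i/y_1)v_1\|\le Ch. \tag{1}$$

Hence the components of the $v_i$ orthogonal to $v_1$ have norm at most $Ch$. Their Gram matrix is $X-xx^*$. Finally, $x_i=v_1^*v_i/\|v_1\|$ and $\|v_1\|=y_1+O(h)$, so (1) gives $x_i=y_i+O(h)$. ∎

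Lemma 1 alone yields the grid bound. To improve on it, we show that the relaxation can err only near a set of real codimension two.

A *Hermitian quadratic* is a function $g(x)=x^*Q_gx+\mathrm{Re}(a^*x)+b$ on $\mathbb C^n$, with $Q_g$ Hermitian and $b$ real. A *critical zero* of $g$ is a point where both $g$ and its real gradient vanish. The next lemma uses a rotation of phase, a device also used in proofs of the complex S-lemma (see [1]).

**Lemma 2.** *Let $g,g'$ be linearly independent Hermitian quadratics, and let $K\subset\mathbb C^n$ be compact. There is a nonempty semialgebraic set $Z$ of real codimension at least two such that*

$$|g(x)|+|g'(x)|\ge c\,\mathrm{dist}(x,Z)^2\qquad(x\in K).\tag{2}$$

*Proof.* *Case 1: $g$ and $g'$ have no common critical zero.*

By compactness it suffices to find $Z$ near each $x^0\in K$ and take a finite union. Only common zeros $x^0$ need attention. Say $\nabla g(x^0)\ne0$, so that $\Gamma:=\{g=0\}$ is a smooth hypersurface near $x^0$. Every nearby $x$ is within $C|g(x)|$ of a point $y\in\Gamma$, and $|g'(y)|\le|g'(x)|+C|g(x)|$. It therefore suffices to prove (2) on $\Gamma$.

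We claim that $g'|_\Gamma$ has a nonzero first or second derivative at $x^0$. If its differential vanishes, then $g'-\lambda g$ has a critical zero at $x^0$ for some real $\lambda$. Thus

$$(g'-\lambda g)(x^0+\xi)=\xi^*H\xi,$$

where $H\ne0$ by linear independence. The second-order term of $g'|_\Gamma$ is the restriction of $\xi^*H\xi$ to the tangent space of $\Gamma$. This space is a real hyperplane, so every $\xi$ has a multiple $e^{\imath\varphi}\xi$ in it. The restriction is therefore nonzero, which proves the claim.

Project $\Gamma$ onto its tangent space to obtain a semialgebraic chart, whose domain is a small ball around $x^0$. By the claim, we can choose a coordinate $t$ so that either $|\partial_tg'|\ge c$ throughout the chart or $|\partial_t^2g'|\ge c$ throughout the chart. Let $Z$ be the set of points of the chart where $g'\cdot\partial_tg'=0$. It contains $x^0$ and meets each $t$-line in at most three points, so $\dim Z\le2n-2$.

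Take $x\in\Gamma$ near $x^0$, at distance $\rho$ from $Z$ in the chart. Move from $x$ a distance $\rho$ along the $t$-line, in the direction in which $|g'|$ decreases. Neither $g'$ nor $\partial_tg'$ changes sign on this segment. Hence $|g'(x)|\ge\int|\partial_tg'|\,dt\ge c\rho^2/2$.

*Case 2: There is a common critical zero.*

Translate it to the origin, so that $g$ and $g'$ become Hermitian forms. After factoring out their common kernel, they are forms on $\mathbb C^k$, $k\ge2$, with no common nonzero kernel vector.

Restrict them to the affine space $x_i=1$. The restrictions are linearly independent. A critical zero of a restriction is a kernel vector of the form, so they have no common critical zero. Case 1 gives a set $Z_i$ for which (2) holds on the unit polydisc of this affine space. The complex cone over $Z_i$ has real codimension at least two in $\mathbb C^k$. By homogeneity, (2) holds for this cone whenever $|x_i|=\max_j|x_j|$. Take the union of these cones over $i$ and add back the common kernel. ∎

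**Remark 2.** Lemma 2 fails for real quadratics: $y_1y_2$ and $y_1y_3$ vanish together on a hyperplane.

We use the following consequence of Wongkew's theorem [14], applied to the Zariski closure. If $Z\subset\mathbb R^{2n}$ is semialgebraic of codimension at least two, then for every $\sigma>0$ and every ball $B$ of radius $s$,

$$\mathrm{vol}\{x\in B:\mathrm{dist}(x,Z)\le\sigma\}\le C\sigma^2s^{2n-2},\tag{3}$$

where $C$ depends only on $Z$.

**Lemma 3.** *Let $\mathcal G$ be a finite set of Hermitian quadratics, and let $K$ be a closed ball. For every small $h>0$ there is a set $B_h\subseteq K$, whose $h$-neighbourhood has volume $O(h^2)$, with the following property. If $x\in K\setminus B_h$ and $\Sigma$ is Hermitian with $\|\Sigma\|\le h^2$, then some $y\in\mathbb C^n$ satisfies*

$$\mathrm{sign}\,g(y)=\mathrm{sign}\big(g(x)+\langle Q_g,\Sigma\rangle\big)\qquad\text{for all }g\in\mathcal G.$$

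*Proof.* By discarding multiples and rescaling, we may assume that the members of $\mathcal G$ are nonzero and pairwise independent, and that $|\langle Q_g,\Sigma\rangle|\le h^2$. If $|g(x)|>h^2$ for all $g$, take $y=x$.

Otherwise fix $g$ with $|g(x)|\le h^2$, and let $L$ be its set of critical zeros. If $L$ contains a point $x^0$, then $g(x)=(x-x^0)^*Q_g(x-x^0)$ and $L=x^0+\ker Q_g$. There are three possibilities.

- If $L$ is empty, then $\|\nabla g(x)\|\ge c$ by compactness. Put $\eta:=1$.
- If $L$ is nonempty and $Q_g$ has rank one, then $\mathrm{dist}(x,L)\le Ch$ and $L$ has real codimension two. Put all such points in $B_h$.
- If $L$ is nonempty and $Q_g$ has larger rank, then $L$ has real codimension at least four. Put the points within $\sqrt h$ of $L$ in $B_h$. For the other points, put $\eta:=\mathrm{dist}(x,L)$.

The $h$-neighbourhood of the points put in $B_h$ so far has volume $O(h^2)$. At the remaining points, $\|\nabla g(x)\|\ge c\eta$ and $\sqrt h\le\eta\le C$. Moving along the gradient and applying the intermediate value theorem, we find $y$ with

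$$g(y)=g(x)+\langle Q_g,\Sigma\rangle,\qquad\|y-x\|\le Ch^2/\eta .$$

For any other $g'\in\mathcal G$, both $g'(y)$ and $g'(x)+\langle Q_{g'},\Sigma\rangle$ are within $Ch^2/\eta$ of $g'(x)$. Their signs agree unless $|g'(x)|\le Ch^2/\eta$. In that event Lemma 2 gives

$$\mathrm{dist}(x,Z)\le Ch/\sqrt\eta,\tag{4}$$

where $Z$ depends only on $g$, $g'$ and $K$. Add the points satisfying (4) to $B_h$.

If $L$ is empty, the $h$-neighbourhood of these points has volume $O(h^2)$ by (3). Otherwise, consider those with $s\le\eta\le2s$. Their $h$-neighbourhood is covered by $O(s^{4-2n})$ balls of radius $s$, and by (3) it has volume $O(h^2s^{2n-3})$ in each ball. The total is $O(h^2s)$. Summing over dyadic $s\le C$ gives $O(h^2)$. ∎

**Proposition 4.** *Every instance of CQCQP satisfies $N(\epsilon)=O(\epsilon^{-(n-3/2)})$.*

*Proof.* Start with a cube containing $\Omega$ in the spanning-tree coordinates. At each level, bisect all $2n-1$ coordinates of every node with $\mathrm{lb}(P)<z^*$.

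Consider such a node of width $h$. Let $X$ be an optimal solution of CVI, and take $x$ from Lemma 1. Apply Lemma 3, with $Ch$ in place of $h$, to $g_0-z^*$ and all constraint functions, including the bounds. Use $\Sigma=X-xx^*$ and a large ball $K$ centred at the origin. If $x\notin B_{Ch}$, we obtain a feasible $y$ with $g_0(y)<z^*$, which is impossible. The same reasoning applies to $e^{\imath\varphi}x$. Thus the whole circle $\{e^{\imath\varphi}x\}$ lies in $B_{Ch}$.

The $h$-neighbourhood of this circle has volume at least $ch^{2n-1}$. By Lemma 1, any point of it determines the coordinates of $P$ to within $O(h)$. So each point lies in $O(1)$ of the neighbourhoods at this level. The number of nodes split at this level is therefore

$$O(h^2/h^{2n-1})=O(h^{-(2n-3)}).$$

Once $h\le c\sqrt\epsilon$, Lemma 1 shows that $x$ is $\epsilon$-feasible and that $g_0(x)\le g_0[X]+\epsilon$. Then $\mathrm{lb}(P)\ge z_\epsilon-\epsilon$, and we stop. The sum over levels is geometric, and equals $O(\epsilon^{-(2n-3)/2})$. ∎

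### 2.2. A Matching Lower Bound

**Proposition 5.** *For every $G$ and every choice of bounds, there is an instance with one complex quadratic equation for which $N(\epsilon)\ge c\,\epsilon^{-(n-3/2)}$. This remains true if CVI is strengthened by the constraint $X\in\mathrm{conv}\{xx^*:x\in P\}$.*

*Proof.* Fix an interior point $x^0$ of $\Omega$. For a nonzero $w\in\mathbb C^n$ with $\sum_iw_i=0$, chosen below, put

$$f(x):=\sum_iw_ix_i/x_i^0,\qquad\Lambda(x):=f(x)\,\bar x_1.$$

The instance is

$$\min\ -|f(x)|^2\quad\text{s.t.}\quad\Lambda(x)=0,\quad x\in\Omega,$$

with the equation written as four real inequalities. We have $z^*=0$ and $z_\epsilon\ge-C\epsilon^2$.

We will show that the feasible set near $x^0$ is a manifold of dimension $2n-3$. We will also show that if two feasible points $p,p'$ near $x^0$ lie in a node $P$, then

$$\mathrm{lb}(P)\le-c\|p-p'\|^2\tag{5}$$

for the strengthened relaxation. These two facts prove the proposition. Indeed, for any fixed $C_0$, the manifold contains $c\,\epsilon^{-(2n-3)/2}$ points at mutual distance at least $C_0\sqrt\epsilon$. If $C_0$ is large, (5) prevents any two of them from sharing a leaf of a certificate.

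To prove (5), it suffices to find points $y^k\in P$ with $|\Lambda(y^k)|\ge c\|p-p'\|$ and $0\in\mathrm{conv}\{\Lambda(y^k)\}$. The corresponding convex combination of the matrices $y^k(y^k)^*$ is then feasible and has the required value.

*Case 1: $n=2$.*

Take $w=(-1,1)$. The feasible points are the multiples $sx^0$ that lie in $\Omega$. A node containing $sx^0$ and $s'x^0$ also contains $(sx_1^0,s'x_2^0)$ and $(s'x^0_1,sx^0_2)$. At these two points $f=\pm(s'-s)$, and $\Lambda$ takes real values of opposite signs.

*Case 2: $n\ge3$.*

For a nonempty proper subset $S\subset V$, let $w_S:=\sum_{i\in S}w_i$. At $x^0$, the derivative of $\Lambda$ with respect to $r_i$ is a positive multiple of $w_i$. Its derivative under a common increase of the phases in $S$ is a positive multiple of $\imath w_S$. Choose $w$ so that

$$\mathrm{Im}(w_i\bar w_j)\ne0\ \ (i\ne j),\qquad\mathrm{Re}(w_i\bar w_S)\ne0,\qquad\mathrm{Im}(w_S\bar w_{S'})\ne0\ \ (S\subsetneq S').\tag{6}$$

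Such a choice exists. On the hyperplane $\sum_iw_i=0$, the linear forms $w_S$ are nonzero. Two of them are proportional only if the sets are equal or complementary, and then the ratio is $\pm1$. So none of the polynomials in (6) vanishes identically. By (6), the differential of $\Lambda$ at $x^0$ has real rank two, and the feasible set is locally a manifold of dimension $2n-3$.

Let $p=(r,\theta)$ and $p'=(r',\theta')$. Sort the entries of $\theta-\theta'$, and let $S_k$ index the $k$ largest. Reading phases modulo a common shift, we can write

$$p-p'=\sum_{k=1}^{2n-1}\mu_k\Delta_k,\qquad\mu_k\ge0 .$$

Here $n$ of the $\Delta_k$ are signed unit vectors in the magnitudes. The others are the indicator vectors of $S_1\subset\dots\subset S_{n-1}$ in the phases. On the set $\{p'+\sum_kt_k\Delta_k:0\le t_k\le\mu_k\}$, every $r_i$ and every $\theta_i-\theta_j$ stays between its values at $p$ and $p'$. Hence this set lies in $P$.

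Put $\bar p:=(p+p')/2$, $\zeta_k:=D\Lambda(\bar p)\Delta_k$ and $\delta:=\max_k\mu_k$, so that $\delta$ is comparable to $\|p-p'\|$. By (6), the $\zeta_k$ are pairwise linearly independent over $\mathbb R$, uniformly for $\bar p$ near $x^0$. Since $\Lambda(p)=\Lambda(p')=0$, Taylor's formula gives

$$\Lambda(\bar p)=O(\delta^2),\qquad\sum_k\mu_k\zeta_k=O(\delta^2).$$

The second relation forces at least two coefficients, say $\mu_1$ and $\mu_2$, to be at least $c\delta$.

The four points $\bar p\pm\frac12\mu_k\Delta_k$, $k=1,2$, lie in $P$. Their $\Lambda$-values are $\pm\frac12\mu_k\zeta_k+O(\delta^2)$. The convex hull of the four leading terms contains a disc of radius $c\delta$ around zero. For small $\delta$, the values themselves therefore have modulus at least $c\delta$ and contain zero in their convex hull. ∎

#### The Nonhomogeneous Case

Linear terms are modelled in [2] by fixing one variable at 1. Suppose that $\ell_1=u_1=1$, leaving $k=n-1\ge2$ free variables. Then the exact exponent is $k-1$, whereas the grid gives $k$.

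For the upper bound, the vector in Lemma 1 has $x_1=1$, and the first row and column of $\Sigma$ vanish. Apply Lemma 3 in $\mathbb C^k$, and count balls of radius $h$ instead of neighbourhoods of circles. This gives $O(h^{2-2k})$ nodes per level. For the lower bound, omit the direction $r_1$ in Case 2 above. The feasible manifold then has dimension $2k-2$.

### 2.3. Radial Networks

For a network instance, the full convex hull would close the gap at the root. The tree size therefore measures what is lost by convexifying one block at a time. The next lemma produces matrices that satisfy every block constraint, but need not lie in the full hull.

**Lemma 6.** *Let $(r,\theta)$ and $(r',\theta')$ lie in a node $P$. Put*

$$\bar\theta:=\frac{\theta+\theta'}2,\qquad d:=\frac{\theta-\theta'}2,\qquad s_i:=\sqrt{\frac{r_i^2+r_i'^2}2},\qquad\omega_i:=\arctan\frac{|r_i-r_i'|}{r_i+r_i'},$$

*and suppose that $|d_i-d_j|\le\pi/2$ for all $i,j$. For any signs $\sigma_i\in\{\pm1\}$, let $\phi_i:=(d_i+\sigma_i\omega_i)/2$. Then the matrix*

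$$X_{ij}:=s_is_j\,e^{\imath(\bar\theta_i-\bar\theta_j)}\cos(\phi_i-\phi_j)\tag{7}$$

*is positive semidefinite, and $(X_{ii},X_{jj},X_{ij})\in\mathcal H_{ij}(P)$ for all $i\ne j$.*

*Proof.* The matrix is the average of the outer products of the two vectors $(s_ie^{\imath(\bar\theta_i\pm\phi_i)})_i$, so it is positive semidefinite.

Fix $i\ne j$ and consider the triples $(s_i^2,\,s_j^2,\,\lambda s_is_je^{\imath(\bar\theta_i-\bar\theta_j)})$ for real $\lambda$. The point $(s,\bar\theta)\in P$ gives $\lambda=1$.

Next, pair the larger of $r_i,r_i'$ with the smaller of $r_j,r_j'$, and vice versa. Combine each pairing with the phases $\theta$ and with the phases $\theta'$. These choices give four points of $P$. Since $s_i\cos\omega_i=(r_i+r_i')/2$ and $s_i\sin\omega_i=|r_i-r_i'|/2$, the average of their triples has

$$\lambda=\lambda_0:=\cos(\omega_i+\omega_j)\cos(d_i-d_j).$$

By convexity, every $\lambda\in[\lambda_0,1]$ gives a point of $\mathcal H_{ij}(P)$. Finally,

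$$|\phi_i-\phi_j|\le\max\{\omega_i+\omega_j,\,|d_i-d_j|\}\le\pi/2,$$

so $\cos(\phi_i-\phi_j)\in[\lambda_0,1]$. ∎

A set $D\subseteq V$ is *2-dominating* if every vertex outside $D$ has at least two neighbours in $D$. The least size of such a set is denoted by $\gamma_2(G)$ [7].

**Proposition 7.** *Let $G$ be a tree with $n\ge3$, let $\kappa:=n-\gamma_2(G)$, and fix any bounds. Every network instance satisfies $N(\epsilon)=O(\epsilon^{-\kappa/2})$, and some network instance satisfies $N(\epsilon)\ge c\,\epsilon^{-\kappa/2}$.*

*Proof.* On a tree, the magnitudes and the phase differences on the edges can be chosen independently. In particular, every $\epsilon$-feasible point is within $C\epsilon$ of a feasible point, so $z_\epsilon\ge z^*-C\epsilon$. Also $\kappa\ge1$, because some vertex has degree at least two.

*Lower bound.* Let $D$ be a smallest 2-dominating set and put $I:=V\setminus D$. For each $j\in I$, choose distinct neighbours $j^+,j^-\in D$. The $2\kappa$ edges $jj^\pm$ are distinct. Orient them away from $j$, and orient the other edges arbitrarily.

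Multiplying the variables by fixed phases maps nodes to nodes and relaxations to relaxations. We may therefore assume that each oriented edge has an angle range $[0,\beta]$ with $0<\beta<\pi$. Take the objective

$$g_0[X]:=\sum_{j\in I}\mathrm{Re}\Big(\frac{X_{jj^+}}{\ell_{j^+}}-\frac{X_{jj^-}}{\ell_{j^-}}\Big)+M\Big(\sum_{i\in D}(X_{ii}-\ell_i^2)+\sum_{j\in I}\mathrm{Im}X_{jj^+}\Big).$$

Let $\Phi$ be the face of $\Omega$ on which $r_i=\ell_i$ for $i\in D$ and $\theta_j=\theta_{j^+}$ for $j\in I$. With $t_j:=\theta_j-\theta_{j^-}$, the objective on $\Phi$ equals

$$\sum_{j\in I}r_j(1-\cos t_j).$$

On $\Omega$, the expression multiplying $M$ is at least a constant times the distance to $\Phi$, and the first sum is Lipschitz. So $z^*=0$ for a large enough $M$, which we now fix.

Suppose that a node $P$ contains two points of $\Phi$ whose edge angles all lie in $[0,\sqrt\epsilon]$. Put $\bar t_j:=(t_j+t_j')/2$ and $\tau_j:=(t_j-t_j')/4$. Apply Lemma 6, choosing the signs so that $\sigma_j\tau_j\le0$ for $j\in I$. We have $\omega_i=0$ for $i\in D$, and therefore

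$$\phi_j-\phi_{j^+}=\sigma_j\omega_j/2,\qquad\phi_j-\phi_{j^-}=\tau_j+\sigma_j\omega_j/2 .$$

At the matrix (7), the expression multiplying $M$ vanishes. The $j$th term of the first sum is

$$s_j\Big[\cos\frac{\omega_j}2\,\big(1-\cos\bar t_j\cos\tau_j\big)-\cos\bar t_j\,\sin\frac{\omega_j}2\,\sin|\tau_j|\Big].$$

Since $\omega_j\ge c|r_j-r_j'|$, it follows that

$$\mathrm{lb}(P)\le C\epsilon-c\sum_{j\in I}|r_j-r_j'|\,|t_j-t_j'|.\tag{8}$$

We need many points for which the products in (8) are large. A rectangular grid fails, since two grid points can share a coordinate. We use the Kronecker sequence from discrepancy theory instead. For an integer $R$ and each $k\in\{1,\dots,R\}^I$, take the point of $\Phi$ with

$$r_j=\ell_j+(u_j-\ell_j)\frac{k_j}R,\qquad t_j=\sqrt\epsilon\,\big(k_j\sqrt2-\lfloor k_j\sqrt2\rfloor\big)\qquad(j\in I),$$

and with all other edge angles zero. If $a\ge1$ is an integer and $b$ is the integer nearest to $a\sqrt2$, then

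$$|a\sqrt2-b|=\frac{|2a^2-b^2|}{a\sqrt2+b}\ge\frac1{4a}.$$

So $k_j\ne k_j'$ implies $|r_j-r_j'|\,|t_j-t_j'|\ge(u_j-\ell_j)\sqrt\epsilon/(4R)$.

Take $R=\lfloor c_0\epsilon^{-1/2}\rfloor$ with $c_0$ small. By (8), a node containing two of these points has $\mathrm{lb}(P)<z_\epsilon-\epsilon$. Hence $N(\epsilon)\ge R^\kappa$.

*Upper bound.* Define a real symmetric matrix $A$ by $A_{ii}:=(Q_0)_{ii}$ and

$$A_{ij}:=\min_{\alpha_{ij}\le\varphi\le\beta_{ij}}\mathrm{Re}\big((Q_0)_{ji}e^{\imath\varphi}\big)\qquad(ij\in E),$$

with zeros elsewhere. Then $z^*$ is the minimum of $q(r):=r^TAr+b_0$ over $\ell\le r\le u$. Let $\mathcal R$ be the set of minimizers, and let $S$ be the set of endpoints of edges with $A_{ij}>0$. Edges with $A_{ij}\le0$ will cause no gap, as in the known exactness results on trees [12].

**Claim 8.** *The projection of $\mathcal R$ onto the coordinates in $S$ lies in a finite union of affine subspaces of dimension at most $\kappa$.*

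*Proof.* Fix a relatively open face of the box that contains a minimizer $r$, and let $F$ be its set of free coordinates. Then $(Ar)_F=0$ and $A_{FF}\succeq0$. Any two minimizers in this face differ by an element of $\ker A_{FF}$.

Let $G'$ be the forest of edges with $A_{ij}\ne0$. The matrix $A_{FF}$ is block diagonal, with one block $A_{JJ}$ for each component $J$ of $G'[F]$. Since $J$ is a tree, changing the signs of coordinates makes all edge entries of $A_{JJ}$ negative. By the Perron–Frobenius theorem, if $A_{JJ}$ is singular, its kernel is spanned by a vector $y$ with no zero entries and with $A_{ij}y_iy_j<0$ on the edges of $J$. It therefore suffices to show that at most $\kappa$ singular components meet $S$.

Let $J$ be such a component. We have

$$0=y^T(Ar)_J=\sum_{i\in J,\ j\notin J}y_iA_{ij}r_j.$$

Each edge of $G'$ leaving $J$ contributes a nonzero term, so there cannot be exactly one such edge. If there is none, then $A_{JJ}r_J=0$, and we may take $y=r_J>0$. Then all edges of $J$ have $A_{ij}<0$ and $J$ does not meet $S$, a contradiction. Thus at least two edges of $G'$ leave $J$.

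In each such component, choose a vertex incident to a leaving edge. It has degree at least two in $G'$: either it is the only vertex of $J$, or it also has a neighbour in $J$. The chosen vertices lie in different components of $G'[F]$, so no two are adjacent in $G'$. Each therefore has two neighbours that were not chosen. The unchosen vertices form a 2-dominating set of $G$, so at most $\kappa$ vertices were chosen. ∎

We branch only on the magnitudes in $S$, bisecting all of them at every node with $\mathrm{lb}(P)<z^*$. Suppose that their intervals have length at most $h$. Let $X$ be feasible for CVI, and put $s_i:=\sqrt{X_{ii}}$.

The block of an edge $ij$ is an average over points of $P$. Let $\mathbb E$ denote this average. The edge contributes at least $2A_{ij}\mathbb E[r_ir_j]$ to $g_0[X]$, and

$$s_is_j-\mathbb E[r_ir_j]=\tfrac12s_is_j\,\mathbb E\big[(r_i/s_i-r_j/s_j)^2\big].$$

This difference is always nonnegative. If $A_{ij}>0$, then $i,j\in S$, and it is at most $Ch^2$. Consequently

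$$g_0[X]\ge q(s)-Ch^2.\tag{9}$$

In particular, we may stop once $Ch^2\le\epsilon$.

For any quadratic function $q$ on a polytope, with minimum $z^*$ and optimal set $\mathcal R$, the error bound of Luo and Sturm [11] gives $\mathrm{dist}(s,\mathcal R)\le C(q(s)-z^*)^{1/2}$ throughout the polytope. By (9), the cube of $S$-magnitudes of a node that is split therefore lies within $Ch$ of the projection of $\mathcal R$. By Claim 8, there are $O(h^{-\kappa})$ such nodes at this level. Summing over levels gives $O(\epsilon^{-\kappa/2})$. ∎

**Remark 3.** The upper bound uses neither $X\succeq0$, nor blocks outside $E$, nor branching on phases. The lower bound allows all three, so none of them changes the worst-case exponent. That exponent is $1/2$ for a star and $\lfloor(n-1)/2\rfloor/2$ for a path. The growth comes from the method, since the function $q$ can be minimized in strongly polynomial time by the algorithm of Del Pia and Khajavirad [4].

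#### Numerical Example on a Path

Take the path $1$–$2$–$3$ with $1\le r_i\le2$, and let $\theta_2-\theta_1$ and $\theta_2-\theta_3$ range over $[0,\pi/4]$. Let

$$g_0[X]=\mathrm{Re}X_{21}+\mathrm{Im}X_{21}-\mathrm{Re}X_{23}+X_{33}-1 .$$

On $\Omega$ we have $g_0\ge(r_3-1)(r_3+1-r_2)\ge0$, and $z^*=0$.

Consider the node with $r_1=r_3=1$, $\theta_2=\theta_1$, $1\le r_2\le2$ and $0\le\theta_2-\theta_3\le0.2$. Every point of it satisfies $X_{21}=r_2\ge\mathrm{Re}X_{23}$. Yet Lemma 6 gives a feasible matrix with

$$X_{22}=2.5,\qquad X_{21}\approx1.5607,\qquad\mathrm{Re}X_{23}\approx1.5636,$$

and objective value approximately $-0.0029$. The blocks of the two lines agree on the mean of $r_2^2$, but the relaxation does not force them to agree on the mean of $r_2$.

#### The Meshed Case

**Corollary 9.** *Let $G$ be connected, with $n\ge3$ and matching number $\nu$. Every network instance satisfies $N(\epsilon)=O(\epsilon^{-(4\nu-1)})$. For some choice of bounds, some network instance satisfies $N(\epsilon)\ge c\,\epsilon^{-\nu/4}$.*

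*Proof.* Let $W$ be the set of endpoints of a maximum matching, and relabel so that $1\in W$. Every edge meets $W$. Divide the $4\nu-1$ magnitudes and free phases in $W$ into intervals of length $h$.

Let $X$ be feasible at a resulting leaf $P$, and fix $y\in P$. The blocks $(1,i)$ give (1) for $i\in W$. Hence $X_{ij}=(y_i/y_1)X_{1j}+O(h)$ for $i\in W$ and all $j$, and $X_{ij}=y_i\bar y_j+O(h)$ for $i,j\in W$. Up to $O(h)$, the value $g_0[X]$ is therefore a constant plus one linear function of $(X_{jj},X_{1j})$ for each $j\notin W$.

The $j$th function attains its minimum over $\mathcal H_{1j}(P)$ at the triple of some $y^j\in P$. Set $x_i:=y_i$ for $i\in W$, and $x_j:=y^j_j$ otherwise. Since $y^j_i=y_i+O(h)$ for $i\in W$, the point $x$ is $Ch$-feasible and $g_0(x)\le g_0[X]+Ch$. Taking $h=c\epsilon$ proves the upper bound.

For the lower bound, extend the matching to a spanning tree $T$. Give the edges of $T$ the angle range $[-1/n,1/n]$, and give the other edges the redundant range $[-1,1]$. Each matching edge has an endpoint that is not a leaf of $T$, so one colour class of $T$ contains at least $\nu/2$ such vertices. Their complement is 2-dominating in $T$. Now apply Proposition 7 to $T$. ∎

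## 3. Conclusion

We determined the worst-case growth of the smallest SBC tree in two settings. With general constraints the exponent is $n-3/2$, and no cuts derived from the bounds alone can lower it. For network instances on a tree it is $(n-\gamma_2)/2$, and the entire cost comes from convexifying the blocks separately.

The hard instances have a continuum of optimal solutions, and the constants may grow exponentially with $n$, so these rates do not predict typical running times. We have not determined the exact exponent for meshed network instances, or whether the eigenvalue-based branching rules of [2] attain the rates that bisection does.
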